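\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\pp}{{\mathfrak p}}

\begin{document}

\title[A Short Proof of Exactness of the Jacobian SDP Relaxation]
{A Short Proof of Exactness of the Jacobian SDP Relaxation
under Finite Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, Wang and Zhou proved that Nie's Jacobian SDP relaxation remains exact when
the constraints have finitely many singular points, and applied this to the
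minimization of rational functions. We give a short proof of their theorem. A
derivation shows that the objective takes finitely many values on the feasible
set of the Jacobian problem. One identity, built from a nonnegative polynomial
in a single variable, then certifies every strict lower bound in a fixed degree.
The only result needed from real algebraic geometry is the Krivine--Stengle
Positivstellensatz, which is used once. The proof does not require the original
bound on the number of active constraints.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $p,q,h_i,g_j\in\RR[x]=\RR[x_1,\ldots,x_n]$ and consider the problem
\begin{equation}\label{pro:rf}
\left\{
\begin{aligned}
r^*:=\inf_{x\in\RR^n,\ q(x)\neq0}&\ \frac{p(x)}{q(x)}\\
\text{s.t.}&\ h_1(x)=\cdots=h_{m_1}(x)=0,\\
&\ g_1(x)\ge0,\ldots,g_{m_2}(x)\ge0.
\end{aligned}\right.
\end{equation}
When the objective is a polynomial $f$, Lasserre's hierarchy \cite{Lasserre}
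computes lower bounds by semidefinite programs (SDPs), which search for
certificates made of sums of squares (SOS). These bounds need not reach the
minimum at any finite order. Following work on gradient and
Karush--Kuhn--Tucker (KKT) ideals \cite{DNP,NDS}, Nie \cite{NieJac} added
equations formed from minors of the Jacobian. He showed that, for nonsingular
constraints, the resulting relaxation is exact at a finite order.

Guo, Wang and Zhou \cite{GWZ} extended this to constraints with finitely many
singular points. Their main theorem is \cite[Theorem 3.9]{GWZ}. Combined with
homogenization \cite[Theorem 2.3]{GWZ}, it gives an exact relaxation of
(\ref{pro:rf}) \cite[Theorem 4.3]{GWZ}. Their proof inserts the singular points
into Nie's argument. That argument decomposes a complex KKT variety, takes a
primary decomposition of the Jacobian ideal, constructs three kinds of
certificates on the pieces, and glues them with a partition of unity by squares.

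Later work shortened this route. Nie \cite{NieReal} used the univariate
polynomial $1+t+ct^{2\ell}$ to treat finite feasible sets. Abril Bucero and
Mourrain \cite{AM} showed that exactness of KKT relaxations depends only on the
real points. The simplest argument that we know is Mai's
\cite{MaiFJ,MaiComplexity}; see also \cite{MaiMagron}. It is written for the
Fritz John system, with multipliers as extra variables, but it adapts to the
Jacobian equations. Mai shows that $f$ takes finitely many values by
differentiating along piecewise smooth paths in semialgebraic connected
components. He then interpolates these values by an SOS polynomial and applies
the Positivstellensatz and Nie's univariate polynomial to the remainder.

We keep the plan common to these works, which is to prove that there are
finitely many values and then to write a certificate, and we simplify both
steps. For the first, we extend $d/df$ to a derivation of a function field.
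This needs no multipliers and no structure theory of semialgebraic sets. For the
second, let $w$ be a univariate polynomial whose real zeros are the values in
question. The whole certificate for a lower bound $\gamma$ is
\begin{equation}\label{eq:key}
f-\gamma=\bigl(f-\gamma+c\,w(f)^{2\ell}\bigr)+c\,\bigl(-w(f)^{2\ell}\bigr).
\end{equation}
For large $c$ the first summand is a nonnegative univariate polynomial evaluated
at $f$, so it is SOS. The second is a multiple of one fixed polynomial, which
the Positivstellensatz certifies. Only the scalar $c$ has to be adjusted to
$\gamma$, so the degree does not change.

Both devices have antecedents. The derivation argument is the classical
algebraic proof of Sard's theorem; compare \cite{Osborn} and
\cite[Section III.10]{Hartshorne}. The identity (\ref{eq:key}) extends
\cite[Lemma 2.1]{NieReal}, which is the case $w(t)=t$. Allowing a general $w$ is
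what removes the interpolation.

Section \ref{sec:homo} treats homogenization. Section \ref{sec:exact}, which can
be read on its own, proves the main theorem. Section \ref{sec:rf} combines the
two.

\vspace{8pt}

\paragraph{\bf Notation} We write $[k]=\{1,\ldots,k\}$. For
$J\subseteq[m_2]$, the matrices $\nabla h$ and $\nabla g_J$ have as columns the
gradients of the $h_i$, $i\in[m_1]$, and of the $g_j$, $j\in J$. For
$\nu\in\{0,1\}^{m_2}$ put $g_\nu=\prod_jg_j^{\nu_j}$. Let
\[
S=\{x\in\RR^n\mid h_i(x)=0,\ g_j(x)\ge0,\ i\in[m_1],\ j\in[m_2]\},
\]
and let $A(x)=\{j\mid g_j(x)=0\}$ be the active set at $x$. We use
$\inf\emptyset=+\infty$. Results of \cite{GWZ} are numbered as in its arXiv
version of May 2012.

\section{Homogenizing the Rational Problem}\label{sec:homo}

This section condenses the argument of \cite[Theorem 2.3]{GWZ}. Let
$d=\max\{\deg p,\deg q\}\ge1$ and $\tilde x=(x_0,x)$. Put
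$\tilde p=x_0^dp(x/x_0)$, $\tilde q=x_0^dq(x/x_0)$ and
$\psi^{hom}=x_0^{\deg\psi}\psi(x/x_0)$ for $\psi\in\RR[x]$. Define
\[
\widetilde S=\{\tilde x\in\RR^{n+1}\mid h_i^{hom}(\tilde x)=0,\
g_j^{hom}(\tilde x)\ge0,\ x_0\ge0,\ i\in[m_1],\ j\in[m_2]\}.
\]
The homogenized problem is
\begin{equation}\label{pro:homo}
s^*:=\inf_{\tilde x\in H}\tilde p(\tilde x),\qquad
H=\{\tilde x\in\widetilde S\mid\tilde q(\tilde x)=1\}.
\end{equation}
The set $S$ is called \emph{closed at $\infty$} if every nonzero point of
$\widetilde S$ is a limit of points of $\widetilde S$ with $x_0>0$. Throughout,
the sign of the denominator is normalized so that
\begin{equation}\label{eq:sign}
r^*=\inf\{p(x)/q(x)\mid x\in S,\ q(x)>0\}.
\end{equation}
As in \cite{GWZ}, this can always be arranged by passing to $pq/q^2$.

\begin{theorem}\label{thm:homo}
We have $s^*\le r^*$. Equality holds in each of these cases:
\begin{enumerate}
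\item[(a)] $S$ is closed at $\infty$;
\item[(b)] $\deg p>\deg q$;
\item[(c)] problem {\upshape(\ref{pro:homo})} has a minimizer with $x_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $x\mapsto q(x)^{-1/d}(1,x)$ is a bijection from
$\{x\in S\mid q(x)>0\}$ onto $H_0=H\cap\{x_0>0\}$, with inverse
$(x_0,x)\mapsto x/x_0$. It carries $p/q$ to $\tilde p$, so
$r^*=\inf_{H_0}\tilde p\ge s^*$. This also settles (c). In case (b), $x_0$
divides $\tilde q$, so $H=H_0$. In case (a), each $z\in H$ is a limit of points
$z_k\in\widetilde S\cap\{x_0>0\}$. For large $k$ the points
$\tilde q(z_k)^{-1/d}z_k$ lie in $H_0$, and they tend to $z$. Thus $H_0$ is
dense in $H$.
\end{proof}

\begin{remark}
In \cite{GWZ} the normalization is phrased as positivity of $q$ near a
minimizer, or far out in $S$ if there is no minimizer. This gives
(\ref{eq:sign}) unless $r^*$ is approached only at zeros of $q$, a case not
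considered there. In that case (\ref{eq:sign}) must be imposed. For example,
let $S$ be the union of the closed unit discs centered at $(-1,0)$ and $(3,0)$,
and let $p/q=(x_1^3-x_2^2)/x_1$. Then $r^*=0$ is not attained, while $s^*$ is
the minimum of $p/q$ on the second disc, which is positive.
\end{remark}

\section{Exactness of the Jacobian SDP Relaxation}\label{sec:exact}

Let $f\in\RR[x]$ and $f_{min}=\inf_Sf$. We recall the construction of
\cite{NieJac}. For $J\subseteq[m_2]$ let
\[
B^J(x)=[\nabla f(x)\quad\nabla h(x)\quad\nabla g_J(x)].
\]
For each $J$ with $m_1+|J|<n$, choose finitely many $\eta_i^J\in\RR[x]$ whose
common zeros are exactly the points where the columns of $B^J$ are linearly
dependent. The maximal minors will do, as will the shorter list in
\cite[Section 2.1]{NieJac}. Let $\varphi_1,\ldots,\varphi_r$ enumerate the
polynomials
\[
\varphi_i^J=\eta_i^J\prod_{j\notin J}g_j .
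\]
The Jacobian problem is
\begin{equation}\label{pro:jac}
f^*:=\inf_{x\in F}f(x),\qquad
F=\{x\in S\mid\varphi_1(x)=\cdots=\varphi_r(x)=0\}.
\end{equation}

Let $2N$ be at least the degree of each of $f,h_i,\varphi_j,g_\nu$. Write
$I^{(N)}$ for the set of sums of polynomial multiples of the $h_i$ and
$\varphi_j$, and $P^{(N)}$ for the set of sums $\sum_\nu\sigma_\nu g_\nu$ with
$\sigma_\nu$ SOS. In both cases every summand must have degree at most $2N$.
The sets
\[
T_N=I^{(N)}+P^{(N)}
\]
form an increasing sequence of convex cones. For a linear functional $L$ on the
polynomials of degree at most $2N$, let $L^{(N)}_\psi$ be the matrix with
entries $L(\psi x^{\alpha+\beta})$, where
$|\alpha|,|\beta|\le N-\lceil\deg\psi/2\rceil$. The relaxations of order $N$ are
\begin{align}
f_N^{(1)}&:=\inf\bigl\{L(f)\bigm| L(1)=1,\ L^{(N)}_{h_i}=0,\
L^{(N)}_{\varphi_j}=0,\ L^{(N)}_{g_\nu}\succeq0\ \ \forall\, i,j,\nu\bigr\},
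\label{relax:primal}\\
f_N^{(2)}&:=\sup\{\gamma\in\RR\mid f-\gamma\in T_N\}.\label{relax:dual}
\end{align}

\begin{define}\label{def:theta}
The \emph{singular set} $\Theta$ consists of the points $x\in\CC^n$ with the
following property: for some $J$ with $m_1+|J|\le n$, all $h_i$ and all $g_j$,
$j\in J$, vanish at $x$, and the columns of
$[\nabla h(x)\ \ \nabla g_J(x)]$ are linearly dependent.
\end{define}

The hypotheses of \cite[Theorem 3.9]{GWZ} are that $m_1\le n$, that
$|A(x)|\le n-m_1$ for all $x\in S$, and that $\Theta$ is finite. We need only
the following consequence of them. Its second part is the analogue of Mai's
hypothesis in \cite[Theorem 4]{MaiFJ}.

\begin{assumption}\label{assump}
$m_1\le n$ and the set $f(\Theta\cap S)$ is finite.
\end{assumption}

The first lemma says that a polynomial with infinitely many values on a set has
a nonzero derivative in some direction tangent to that set.

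\begin{lemma}\label{lem:tangent}
Let $Z\subseteq\RR^n$ be any set such that $f(Z)$ is infinite. Then there are
$u\in Z$ and $v\in\RR^n$ such that $\nabla f(u)^Tv\neq0$ and
$\nabla\psi(u)^Tv=0$ for every $\psi\in\RR[x]$ vanishing on $Z$.
\end{lemma}

\begin{proof}
Since $\RR[x]$ is Noetherian, we may shrink $Z$ so that its vanishing ideal
$\pp$ is maximal subject to $f(Z)$ being infinite. Then $\pp$ is prime: if
$\psi_1\psi_2\in\pp$, then $f$ takes infinitely many values on one of the sets
$Z\cap\{\psi_i=0\}$, and that $\psi_i$ lies in $\pp$ by maximality.

In the fraction field $K$ of $\RR[x]/\pp$, the element $f$ is transcendental
over $\RR$, because $f(Z)$ is infinite. Complete it to a transcendence basis. In
characteristic zero, derivations extend to algebraic extensions
\cite[Chapter VIII, \S5]{Lang}. So $\partial/\partial f$ extends to an
$\RR$-linear derivation $D$ of $K$ with $Df=1$. Write $Dx_i=a_i/b$ with
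$a_i,b\in\RR[x]$ and $b\notin\pp$, and put $a=(a_1,\ldots,a_n)$. The chain rule
gives $\nabla\psi^Ta=b\,D\psi$ in $K$ for every $\psi\in\RR[x]$. Hence, as
functions on $Z$, we have $\nabla f^Ta=b$ and $\nabla\psi^Ta=0$ for
$\psi\in\pp$. Take $u\in Z$ with $b(u)\ne0$, and $v=a(u)$.
\end{proof}

\begin{lemma}\label{lem:finite}
Under Assumption \ref{assump}, the set $f(F)$ is finite.
\end{lemma}

\begin{proof}
Otherwise there is a set $A\subseteq[m_2]$ such that $f$ takes infinitely many
values on $Z=\{x\in F\setminus\Theta\mid A(x)=A\}$. Take $u$ and $v$ from Lemma
\ref{lem:tangent}, and choose $J\subseteq A$ with $|J|=\min\{|A|,n-m_1\}$. The
columns of $[\nabla h(u)\ \ \nabla g_J(u)]$ are independent, since
$u\notin\Theta$. They are orthogonal to $v$, and $\nabla f(u)$ is not. So the
columns of $B^J(u)$ are independent. This forces $m_1+|J|<n$, and hence
$J=A=A(u)$. But then some $\varphi_i^J(u)$ is nonzero, contrary to $u\in F$.
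\end{proof}

\begin{lemma}\label{lem:min}
Every minimizer $u$ of $f$ on $S$ lies in $F$.
\end{lemma}

\begin{proof}
Let $A=A(u)$. The columns of $B^A(u)$ are dependent. Otherwise $(f,h,g_A)$ would
be an open map near $u$, and we could decrease $f$ while keeping $h=0$, $g_A=0$
and the other $g_j$ positive. So if $A\subseteq J$, every $\eta_i^J$ vanishes at
$u$. If $A\not\subseteq J$, then $\prod_{j\notin J}g_j$ vanishes at $u$.
\end{proof}

We use the Krivine--Stengle Positivstellensatz in the following form. Both it
and the next proposition hold for arbitrary
$\varphi_1,\ldots,\varphi_r\in\RR[x]$ in the definitions of $F$, $T_N$ and the
relaxations.

\begin{theorem}[{\cite[Theorem 4.4.2]{BCR}}]\label{thm:psatz}
If $\psi\in\RR[x]$ vanishes on $F$, then $-\psi^{2\ell}\in T_N$ for some
integers $\ell\ge1$ and $N$.
\end{theorem}

\begin{prop}\label{prop:cert}
Suppose that $f(F)$ is finite. Then $f^*>-\infty$, and there is $N_0$ such that
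$f-\gamma\in T_{N_0}$ for all real $\gamma<f^*$. Moreover,
$f_N^{(1)}=f_N^{(2)}=f^*$ for all $N>N_0$.
\end{prop}

\begin{proof}
The first assertion is clear. Let $w\in\RR[t]$ be a nonconstant polynomial whose
set of real zeros is $f(F)$; if $F=\emptyset$, take $1+t^2$. By Theorem
\ref{thm:psatz}, $-w(f)^{2\ell}\in T_{N_0}$ for some $\ell\ge1$ and some
$N_0\ge\ell\deg w\deg f$.

Let $\gamma<f^*$. The function $(\gamma-t)/w(t)^{2\ell}$ is continuous on
$(-\infty,\gamma]$ and tends to $0$ at $-\infty$, so it has an upper bound $c>0$
there. The polynomial
\[
\sigma(t)=t-\gamma+c\,w(t)^{2\ell}
\]
is therefore nonnegative for $t\le\gamma$, and it is plainly nonnegative for
$t\ge\gamma$. Being univariate, it is SOS. Since $\deg\sigma(f)\le2N_0$, we get
\[
f-\gamma=\sigma(f)+c\,\bigl(-w(f)^{2\ell}\bigr)\in T_{N_0}.
\]

The rest is weak duality. For $N>N_0$, every $L$ feasible in
(\ref{relax:primal}) vanishes on $I^{(N_0)}$ and is nonnegative on $P^{(N_0)}$.
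(The extra order allows for equations of odd degree.) So $f_N^{(1)}$ and
$f_N^{(2)}$ are at least $\gamma$, for every $\gamma<f^*$. Evaluation at the
points of $F$ shows that both are at most $f^*$.
\end{proof}

This proves the main theorem, which contains \cite[Theorems 3.8 and 3.9]{GWZ}
and \cite[Theorem 2.3]{NieJac}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump}, we have $f^*>-\infty$, and there is $N^*$ such
that, for all $N\ge N^*$,
\[
f_N^{(1)}=f_N^{(2)}=f^*\qquad\text{and}\qquad
f-\gamma\in I^{(N)}+P^{(N)}\ \text{ for all real }\gamma<f^*.
\]
If $f_{min}$ is attained, then $f^*=f_{min}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:finite}, Proposition \ref{prop:cert} applies. The last
assertion follows from Lemma \ref{lem:min} and $F\subseteq S$.
\end{proof}

\begin{remark}
The proofs in \cite{GWZ,MaiFJ,MaiComplexity,NieJac} also rest on the
Positivstellensatz, so the steps that we omit have not been traded for a deeper
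citation. Compared with \cite{GWZ,NieJac}, Lemmas \ref{lem:tangent} and
\ref{lem:finite} replace the study of the KKT variety and its projection.
Proposition \ref{prop:cert} replaces the primary decomposition, Hilbert's
Nullstellensatz, the truncated binomial series and the partition of unity.
Compared with \cite{MaiFJ,MaiComplexity}, we need neither the finiteness of the
number of semialgebraic path components, nor the piecewise smoothness of
semialgebraic paths, nor the subdivision of a path where the multiplier of $f$
vanishes, nor the interpolating SOS polynomial. The same identity also covers
the case $F=\emptyset$.
\end{remark}

\begin{example}
The problem in \cite[Example 3.12]{GWZ} is to minimize $f=x_1(1+x_2^2)$ on the
cusp $h=x_2^2-x_1^3=0$. Here $\varphi=2x_2(1+x_2^2+3x_1^3)$ and $F=\{0\}$, so we
take $w(t)=t$. From $3x_2^2h+\frac12x_2\varphi=x_2^2+4x_2^4$ we obtain
\[
-x_1^4=\tfrac14(x_1-1)^2x_2^2+(x_1+1)^2x_2^4+x_1h
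-\tfrac14(x_1+1)^2\bigl(3x_2^2h+\tfrac12x_2\varphi\bigr).
\]
Multiplication by $(1+x_2^2)^4$ gives $-f^4\in T_8$. For $\varepsilon>0$ the
polynomial $t+\varepsilon+\varepsilon^{-3}t^4$ is nonnegative on $\RR$, so
\[
f+\varepsilon=(f+\varepsilon+\varepsilon^{-3}f^4)+\varepsilon^{-3}(-f^4)\in T_8.
\]
The certificate displayed in \cite{GWZ} has order $10$ and multipliers with
dozens of terms.
\end{example}

\section{Application to Rational Functions}\label{sec:rf}

Problem (\ref{pro:homo}) has $n+1$ variables, the $m_1+1$ equations
$h_i^{hom}=0$ and $\tilde q-1=0$, and $m_2+1$ inequalities, the last being
$x_0\ge0$. Let $\widetilde\Theta\subseteq\CC^{n+1}$ be its singular set in the
sense of Definition \ref{def:theta}.

The relaxation of \cite[Section 4.1]{GWZ} is that of Section \ref{sec:exact} for
this problem, with some equations deleted. For $J\subseteq[m_2]$ and
$J'=J\cup\{m_2+1\}$, a polynomial $\eta_i$ that occurs in the lists of both $J$
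and $J'$ gives $\varphi_i^J=x_0\varphi_i^{J'}$, and then only $\varphi_i^{J'}$
is kept. Let $p^*$, $p_N^{(1)}$ and $p_N^{(2)}$ be the values
(\ref{pro:jac})--(\ref{relax:dual}) for the shortened list. The next two
statements recover \cite[Theorem 4.3 and Corollary 4.4]{GWZ}.

\begin{theorem}\label{thm:rf}
Suppose that $m_1\le n$ and that $\tilde p(\widetilde\Theta\cap H)$ is finite,
as is the case when $\widetilde\Theta$ is finite. Then $p^*>-\infty$ and
$p_N^{(1)}=p_N^{(2)}=p^*$ for all large $N$. If, in addition, $s^*$ is attained
and one of the conditions of Theorem \ref{thm:homo} holds, then $p^*=r^*$.
\end{theorem}

\begin{proof}
The deleted equations are multiples of retained ones, so the feasible set of the
Jacobian problem is unchanged. By Lemma \ref{lem:finite}, $\tilde p$ takes
finitely many values on it. Apply Proposition \ref{prop:cert} to the shortened
list. Under the additional hypotheses, Lemma \ref{lem:min} gives $p^*=s^*$ and
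Theorem \ref{thm:homo} gives $s^*=r^*$.
\end{proof}

\begin{cor}
If {\upshape(\ref{pro:rf})} has no constraints and $s^*$ is attained, then
$p_N^{(1)}=p_N^{(2)}=r^*$ for all large $N$. The same holds if the constraint
$x_0\ge0$ is omitted from {\upshape(\ref{pro:homo})}.
\end{cor}

\begin{proof}
Where $\tilde q=1$, Euler's identity gives $\tilde x^T\nabla\tilde q=d\neq0$.
Where $x_0=0$, we have $\tilde x^T\nabla x_0=0$. Hence
$\widetilde\Theta=\emptyset$ in both versions. Since $\RR^n$ is closed at
$\infty$, the first assertion follows from Theorem \ref{thm:rf}.

By the rescaling in the proof of Theorem \ref{thm:homo}, the points with
$x_0\ne0$ are dense in $\{\tilde q=1\}$. At these points
$\tilde p(\tilde x)=(p/q)(x/x_0)\ge r^*$. So the infimum is still $r^*$ when
$x_0\ge0$ is omitted, and Theorem \ref{thm:main} gives the second assertion.
\end{proof}

\end{document}
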